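# The Approximation Threshold of Deep Vector-Output ReLU Training: Polynomial-time Algorithms and Matching Hardness on Whitened and Random Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well deep vector-output ReLU networks with weight decay can be trained in polynomial time on whitened and on random data. Consider $n$ samples in dimension $d$, $c$ outputs, depth $L\ge3$ and unrestricted widths, and let $r=\min\{n,d\}$. The best approximation ratio is

$$\Gamma=(n/r)^{1/L}\,\min\{c,\;r^{1/(L-1)}\}^{1-2/L}.$$

An algorithm based on soft-thresholded SVD attains $\Gamma$ up to logarithmic factors, for all labels and all regularization strengths. No polynomial-time algorithm attains $n^{-\varepsilon}\Gamma$, unless the length of the shortest vector in every lattice can be approximated within a polynomial factor in randomized polynomial time. On whitened data, constant ratios are available with one output or with two layers. With three layers and $c$ outputs, the threshold is $\min\{c^{1/3},n^{1/6}\}$. The main tool is an unconditional and nearly sharp lower bound on the weight decay that a network of any width pays to fit random vector labels.

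## 1 Introduction

This paper studies the complexity of training standard deep ReLU networks with vector outputs and weight decay. Sahiner et al. (2021) proved that the two-layer problem is a convex copositive program. They also proved that on whitened data, for suitable labels, it is solved by soft-thresholding singular values. They closed by asking about deeper networks and about efficient relaxations. We treat the two questions together: at a given depth, how close to the optimal objective can any efficient method get?

We answer this question for whitened data and for random sign data, up to a factor $n^{\varepsilon}$ and under a standard lattice assumption. Soft-thresholded SVD remains the right first step at every depth. Its leading $r^{1/(L-1)}$ components should be passed through the network one at a time. The remaining components should be stored in the last layers and retrieved from a short sketch of the input. The resulting guarantee is polynomially far from exact, and we show that this loss is unavoidable.

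### 1.1 Related work

Exact convex formulations of two-layer training are due to Pilanci & Ergen (2020) for scalar outputs and Sahiner et al. (2021) for vector outputs. Their running times are exponential in the data rank. The closest approximation results concern two layers and one output. Kim & Pilanci (2024) obtain the ratio $O(\sqrt{\log n})$ on Gaussian data with $n\asymp d$. Wang & Pilanci (2023) give a hardness factor of $\sqrt{84/83}$, along with algorithms for structured datasets. To our knowledge, no matching upper and lower bounds were known for standard ReLU networks with weight decay at any depth $L\ge3$.

For deeper models, Ergen & Pilanci (2021) study closed-form solutions on whitened data, and Wang et al. (2023) prove strong duality for parallel architectures. On whitened data our problem is a deep unconstrained features model with general targets (Súkeník et al., 2023). That depth favors low-dimensional nonlinear codes was shown by Jacot (2023) and Súkeník et al. (2024), and our sketching step uses this idea. Ongie & Parhi (2026) study the quasi-Banach spaces induced by deep weight decay.

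Bubeck et al. (2020) construct two-layer networks with biases that approximately memorize bounded scalar labels with nearly minimal norm. We follow their plan of perturbing a random neuron and boosting. We modify it to handle arbitrary vectors, without biases and without discarding samples.

Most NP-hardness results for training concern a budget on the number of neurons (Froese & Hertrich, 2023; Lee, 2026). Our reduction instead compares pseudorandom labels with random ones, a familiar method in learning theory (Klivans & Sherstov, 2009; Daniely & Vardi, 2021). Periodic neurons were connected to lattice problems by Song et al. (2021) and Chen et al. (2022a). ReLU networks were used as pseudorandom generators by Chen et al. (2022b).

For a tight result, this method needs a sharp bound on the cost of random labels. The norm-based bounds of Neyshabur et al. (2015) and Golowich et al. (2018) do not provide one. They cannot distinguish a class from its convex hull, and passing to the convex hull loses exactly the factor we need (Corollary 2.1). We therefore compress the network first. Covering and compression arguments appear in Bartlett et al. (2017) and Arora et al. (2018). In ours, the gains from successive layers multiply, as they do for entropy numbers of linear operators (Carl & Stephani, 1990).

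### 1.2 Contributions

- We give a polynomial-time algorithm with ratio $\tilde O(\Gamma)$ on incoherent data, a class that includes whitened and random data (Theorem 1).
- We show that fitting random labels on such data costs $\tilde\Theta(\min\{c\,n^{1/L},(ncr)^{1/L}\})$. As a consequence, every convex lower bound on the induced regularizer loses the second factor of $\Gamma$ (Theorem 2 and Corollary 2.1).
- We prove that $\Gamma$ is optimal up to $n^{\varepsilon}$ at every fixed depth $L\ge3$ and in every polynomial regime of $n$, $d$ and $c$, assuming worst-case hardness of lattice problems (Theorem 3).

## 2 Preliminaries

Let $X\in\mathbb R^{n\times d}$ have rows $x_i^\top$, let $Y\in\mathbb R^{n\times c}$, and put $r=\min\{n,d\}$. We write $\|X\|$ for the operator norm, $\|\cdot\|_*$ for the nuclear norm, and $\Pi$ for the projector onto the row space of $X$. Throughout, $n$ is sufficiently large. The letter $C$ denotes absolute constants, and $C_L,\delta_L$ denote positive constants that depend only on $L$. Tildes hide powers of $\log n$.

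A depth-$L$ network with weights $W=(W_1,\dots,W_L)$ computes

$$P_1=XW_1,\qquad P_{l+1}=(P_l)_+W_{l+1},\qquad f_W(X)=P_L .$$

For $\beta>0$, the training problem is

$$p^*=\inf_W\ \frac12\|f_W(X)-Y\|_F^2+\frac\beta2\sum_{l=1}^L\|W_l\|_F^2, \tag{1}$$

where the infimum is over all finite hidden widths. For $L=2$ this is the wide-network problem of Sahiner et al. (2021). The *cost* of a network is $\prod_l\|W_l\|_F^{2/L}$. Let $R(Z)$ be the infimum of the costs of networks with output $Z$.

**Lemma 1.** *Let $L\ge2$.*

*(a) A network can be rescaled, without changing its output, so that every $\|W_l\|_F^2$ equals its cost. Hence $p^*=\inf_Z\frac12\|Z-Y\|_F^2+\frac{\beta L}2R(Z)$.*

*(b) Two networks can be combined into one whose output is the sum of their outputs and whose cost is the sum of their costs.*

*(c) $R(Z)\ge(\|Z\|_*/\|X\|)^{2/L}$.*

**Proof.** Part (a) follows from positive homogeneity and the AM–GM inequality. For (b), rescale both networks as in (a) and place them side by side. For (c), use $\|(P_{L-1})_+\|_F\le\|X\|\prod_{l<L}\|W_l\|_F$ and $\|AB\|_*\le\|A\|_F\|B\|_F$. ∎

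For $1\le\lambda\le\sqrt r/\log^2n$, we call $X$ *$\lambda$-incoherent* if its rows are unit vectors and

$$|x_i^\top x_j|\le\lambda/\sqrt r\quad(i\ne j),\qquad\|X\|\le\lambda\sqrt{n/r}.$$

*Whitened data*, meaning $XX^\top=I$, are $1$-incoherent. *Random sign data* are uniform on $\{\pm d^{-1/2}\}^{n\times d}$. With probability $1-o(1)$ they satisfy $\|X\|\le C\sqrt{n/r}$ (Vershynin, 2018, Theorem 4.4.5). By Hoeffding's inequality, they are therefore $O(\sqrt{\log n})$-incoherent with probability $1-o(1)$ when $d\ge\log^6n$.

### 2.1 Warm-Up: Whitened Data

Let $XX^\top=I$, and let $a,b$ be unit vectors. The network with $W_1=[X^\top a,-X^\top a]$, middle layers $I_2$ and $W_L=\sigma[b,-b]^\top$ outputs $\sigma ab^\top$ at cost $2\sigma^{2/L}$. Applying Lemma 1 to the SVD of $Z$ gives

$$\|Z\|_*^{2/L}\le R(Z)\le2\sum_i\sigma_i(Z)^{2/L}\le2c^{1-2/L}\|Z\|_*^{2/L}. \tag{2}$$

If $L=2$ or $c=1$, the nuclear norm thus determines $R$ within a factor of two. Otherwise, (2) leaves a gap of $c^{1-2/L}$. We will see that this gap can be narrowed when $c>n^{1/(L-1)}$. For smaller $c$, both ends of (2) are nearly attained, by two families of labels that efficient algorithms cannot tell apart.

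## 3 Polynomial-time Training

### 3.1 The Approximation Guarantee

Recall that $\Gamma=(n/r)^{1/L}\min\{c,r^{1/(L-1)}\}^{1-2/L}$.

**Theorem 1.** *Let $X$ be $\lambda$-incoherent. For all $L\ge3$, all $Y$ and all $\beta>0$, Algorithm 1 runs in time polynomial in $L$ and the input size. With probability at least $0.9$, it returns a network whose objective in (1) is at most*

$$C\lambda^{4/L}(\log n)^4\,\Gamma\;p^*.$$

The running time counts arithmetic operations, with SVDs, elementary functions and Gaussian sampling as primitives. Proofs of all theorems are in the Appendix.

### 3.2 Building the Network

For $\tau\ge0$, let $Z_\tau$ be obtained from $Y$ by replacing each singular value $\sigma$ with $(\sigma-\tau)_+$. Define

$$F(\tau)=\tfrac12\|Z_\tau-Y\|_F^2,\qquad J(\tau)=\tfrac{\beta L}2\big(\|Z_\tau\|_*/\|X\|\big)^{2/L}.$$

We may assume $Y\neq0$.

**Algorithm 1:**

1. By bisection, find $\tau$ with $1/2\le F(\tau)/J(\tau)\le2$. Compute the SVD $Z_\tau=\sum_i\sigma_ia_ib_i^\top$, with $\sigma_1\ge\sigma_2\ge\cdots$.
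2. Set $k=\min\{c,\lceil r^{1/(L-1)}\rceil\}$. For each $i\le k$, fit $a_i$ greedily with first-layer neurons. Carry the resulting scalar through the later layers, and multiply it by $\sigma_ib_i^\top$ (Lemma 3).
3. Fit the remainder of $Z_\tau$ with one further network. Sketch the input to $O(\log n)$ dimensions, and carry the sketch to the last hidden layer. Expand it there into random features, and solve for the output weights (Lemma 4).
4. Combine these $k+1$ networks by Lemma 1(b).

**Remark 1.1.** Up to logarithms and powers of $\lambda$, Step 2 costs $k^{1-2/L}\|Z_\tau\|_*^{2/L}$ and Step 3 costs $(r/k)^{1/L}\|Z_\tau\|_*^{2/L}$. These agree when $k^{L-1}=r$, which explains the cutoff in $\Gamma$. The constant in Theorem 1 does not depend on $L$, so the ratio is polylogarithmic once $L\ge\log n$.

## 4 Matching Lower Bounds

### 4.1 The Cost of Random Labels

The next result holds for every data matrix and needs no complexity assumption.

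**Theorem 2.** *Fix $L\ge3$ and any $X\ne0$. Let $Y$ have independent entries uniform on $[0,1]$, and put $\ell=\log(nc)$. With probability $1-O(1/(nc))$, every network, of any widths, with $\|f_W(X)-Y\|_F\le\sqrt{nc}/20$ satisfies*

$$\|X\|\prod_{l=1}^L\|W_l\|_F\ >\ \delta_L\min\Big\{n\sqrt c,\ \ \frac{n\,c^{L/2}}{\sqrt r\;\ell^{(L-1)/2}}\Big\}. \tag{3}$$

The first term corresponds to storing the labels in the late layers, as in Step 3. The second corresponds to passing them through every layer, as in Step 2. Thus no network does much better than the cheaper of these two strategies.

**Corollary 2.1.** *Fix $L\ge3$. Let $X$ be $\tilde O(1)$-incoherent, and let $c\le n^{O(1)}$.*

*(a) For $Y$ as in Theorem 2, $R(Y)=\tilde\Theta(\min\{c\,n^{1/L},(ncr)^{1/L}\})$ with probability $1-o(1)$.*

*(b) There is a $Z\neq0$ such that every function $\underline R\le R$ with convex sublevel sets satisfies*

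$$R(Z)\ge\tilde\Omega\big(\min\{c,r^{1/(L-1)}\}^{1-2/L}\big)\,\underline R(Z).$$

At depth two, $R$ is convex, which underlies the constrained nuclear norm of Sahiner et al. (2021). Part (b) shows that at greater depth, no power of a norm describes $R$ accurately, however hard that norm may be to compute.

### 4.2 Hardness of Approximation

In $\mathrm{GapSVP}_\gamma$, one is given a lattice of dimension $\nu$. One must decide whether its shortest nonzero vector has length at most $1$ or more than $\gamma(\nu)$. A standard assumption of lattice cryptography is that this problem has no randomized polynomial-time algorithm for any polynomial $\gamma$.

**Theorem 3.** *Fix $L\ge3$ and $\varepsilon,\delta>0$, and set $\beta=1$. Let $d(n)$ and $c(n)$ be integers computable in time $\mathrm{poly}(n)$, with $n^\delta\le d\le n^{1/\delta}$ and $1\le c\le n^{1/\delta}$. Consider either of two data models:*

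*(i) $X$ is random sign data;*

*(ii) $d\ge n$ and $X=[I_n,0]$.*

*Suppose that a randomized polynomial-time algorithm has the following property for all large $n$. For at least 90% of the matrices $X$ in the model, and for every rational $Y\in[0,1]^{n\times c}$, it returns a number in $[p^*,\,n^{-\varepsilon}\Gamma p^*]$ with probability at least $0.9$. Then $\mathrm{GapSVP}_\gamma$ has a randomized polynomial-time algorithm for some polynomial $\gamma$.*

An algorithm that returns a network also yields its objective value. Theorem 3 therefore covers every polynomial-time training method, including gradient descent at any polynomial width and greedy stacking of two-layer networks.

**Remark 3.1.** The value $p^*$ is the same for all whitened $X$, as one sees by replacing $W_1$ with $XW_1$. So case (ii) describes every whitened dataset. The inputs carry no information here, and the hardness comes entirely from a nonlinear dependence among the outputs.

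**Table 1.** Optimal polynomial-time approximation ratios at fixed depth $L\ge3$, up to $n^{\varepsilon}$ and under the lattice assumption.

| Data | $c=1$ | $c\le r^{1/(L-1)}$ | $c\ge r^{1/(L-1)}$ |
|---|---|---|---|
| Whitened ($r=n$) | $1$ | $c^{1-2/L}$ | $n^{\frac{L-2}{L(L-1)}}$ |
| Random signs ($r=d\le n$) | $(n/d)^{1/L}$ | $(n/d)^{1/L}c^{1-2/L}$ | $(n/d)^{1/L}d^{\frac{L-2}{L(L-1)}}$ |

## 5 Conclusion

We found the approximation threshold of deep ReLU training with weight decay on whitened and random sign data, as a function of the number of samples, the dimension, the number of outputs and the depth. On whitened data, neither depth nor vector outputs alone prevents a constant-factor approximation, but together they force a polynomial gap. The exponent of that gap peaks at $1/6$, at depths three and four, and then decreases with depth.

Several questions remain. Our hardness result assumes that lattice problems are hard, and we do not know whether $\mathrm P\ne\mathrm{NP}$ suffices. The hard labels are real-valued, so one-hot labels may admit better ratios. Finally, we do not determine the threshold for strongly correlated inputs.

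## References

- S. Arora, R. Ge, B. Neyshabur, Y. Zhang. Stronger generalization bounds for deep nets via a compression approach. ICML, 2018.
- P. Bartlett, D. Foster, M. Telgarsky. Spectrally-normalized margin bounds for neural networks. NeurIPS, 2017.
- Z. Brakerski, A. Langlois, C. Peikert, O. Regev, D. Stehlé. Classical hardness of learning with errors. STOC, 2013.
- S. Bubeck, R. Eldan, Y. T. Lee, D. Mikulincer. Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855, 2020.
- J.-F. Cai, E. Candès, Z. Shen. A singular value thresholding algorithm for matrix completion. SIAM J. Optim., 2010.
- B. Carl, I. Stephani. *Entropy, Compactness and the Approximation of Operators.* Cambridge, 1990.
- S. Chen, A. Gollakota, A. Klivans, R. Meka. Hardness of noise-free learning for two-hidden-layer neural networks. NeurIPS, 2022a.
- S. Chen, J. Li, Y. Li, R. Meka. Minimax optimality (probably) doesn't imply distribution learning for GANs. ICLR, 2022b.
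- Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS, 2009.
- A. Daniely, G. Vardi. From local pseudorandom generators to hardness of learning. COLT, 2021.
- T. Ergen, M. Pilanci. Revealing the structure of deep neural networks via convex duality. ICML, 2021.
- V. Froese, C. Hertrich. Training neural networks is NP-hard in fixed dimension. NeurIPS, 2023.
- N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. COLT, 2018.
- A. Jacot. Implicit bias of large depth networks: a notion of rank for nonlinear functions. ICLR, 2023.
- S. Kim, M. Pilanci. Convex relaxations of ReLU neural networks approximate global optima in polynomial time. ICML, 2024.
- A. Klivans, A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. JCSS, 2009.
- S. Lee. NP-hardness of minimizing neurons in two-hidden-layer ReLU neural networks. arXiv:2610.11313, 2026.
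- D. Micciancio, C. Peikert. Trapdoors for lattices: simpler, tighter, faster, smaller. EUROCRYPT, 2012.
- B. Neyshabur, R. Tomioka, N. Srebro. Norm-based capacity control in neural networks. COLT, 2015.
- G. Ongie, R. Parhi. Representation costs in data science: foundations and the quasi-Banach spaces of deep neural networks. arXiv:2606.14954, 2026.
- C. Peikert. Public-key cryptosystems from the worst-case shortest vector problem. STOC, 2009.
- M. Pilanci, T. Ergen. Neural networks are convex regularizers. ICML, 2020.
- O. Regev. On lattices, learning with errors, random linear codes, and cryptography. J. ACM, 2009.
- A. Sahiner, T. Ergen, J. Pauly, M. Pilanci. Vector-output ReLU neural network problems are copositive programs. ICLR, 2021. arXiv:2012.13329.
- M. J. Song, I. Zadik, J. Bruna. On the cryptographic hardness of learning single periodic neurons. NeurIPS, 2021.
- P. Súkeník, M. Mondelli, C. Lampert. Deep neural collapse is provably optimal for the deep unconstrained features model. NeurIPS, 2023.
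- P. Súkeník, C. Lampert, M. Mondelli. Neural collapse versus low-rank bias: is deep neural collapse really optimal? NeurIPS, 2024.
- R. Vershynin. *High-Dimensional Probability.* Cambridge, 2018.
- Y. Wang, T. Ergen, M. Pilanci. Parallel deep neural networks have zero duality gap. ICLR, 2023.
- Y. Wang, M. Pilanci. Polynomial-time solutions for ReLU network training: a complexity classification via Max-Cut and zonotopes. arXiv:2311.10972, 2023.

## A Appendix

Let $\phi$ and $\Phi$ denote the standard normal density and distribution function.

### A.1 Proof of Theorem 1

In this section $X$ is $\lambda$-incoherent. Set

$$K=2\lceil\log_2n\rceil,\qquad\mu=\lambda/\sqrt r,\qquad\Lambda=4000K^5\lambda .$$

Since $\mu\le1/\log^2n$ and $n$ is large, we have $8K\mu\le1$.

**Lemma 2.** *Given a unit vector $z\in\mathbb R^n$, one can find in expected polynomial time a unit vector $u$ with $|z^\top(Xu)_+|\ge1/\Lambda$.*

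**Proof.** *Step 1: a Gaussian adapted to $z$.* Put

$$\theta=8K\mu,\qquad\Sigma=\sum_iz_i^2x_ix_i^\top+\theta^2\Pi,\qquad s_i^2=x_i^\top\Sigma x_i .$$

Then $\operatorname{tr}\Sigma\le65K^2\lambda^2$ and $z_i^2+\theta^2\le s_i^2\le2$. For $i\ne j$,

$$|x_i^\top\Sigma x_j|\le\mu|z_i|+\mu|z_j|+\mu^2+\theta^2\mu\le\frac{s_is_j}{2K},$$

because each of the four terms is at most $s_is_j/(8K)$.

Draw $g\sim N(0,\Sigma)$ and let $\xi_i=x_i^\top g/s_i$. These are standard normals with correlations at most $1/(2K)$ in absolute value. If $m\in\mathbb Z^n$ is nonzero and has at most $K$ nonzero entries, then $\operatorname{Var}(m^\top\xi)\ge1/2$. Hence

$$\big|\mathbb Ee^{\mathrm iKm^\top\xi}\big|\le e^{-K^2/4}\le n^{-K/2}.$$

It follows that, for every even $q$ with $2\le q\le K$ and every $a\in\mathbb R^n$,

$$\mathbb E\Big(\sum_ja_j\sin(K\xi_j)\Big)^q\le\big((q-1)!!+1\big)\|a\|_2^q\le q^{q/2}\|a\|_2^q. \tag{4}$$

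To see this, expand the power into exponentials. The terms with frequency $m=0$ sum to the corresponding moment for independent uniform phases. That moment is at most the Gaussian moment $(q-1)!!\|a\|_2^q$, since the sines are then independent, symmetric and bounded by one. The other terms contribute at most $\|a\|_1^qn^{-K/2}\le\|a\|_2^q$.

*Step 2: a perturbation.* Define

$$\psi=\sum_jz_j\sin(K\xi_j)x_j,\qquad\eta_i=x_i^\top\psi/s_i,\qquad u_t=g+g'/K+t\psi,$$

where $g'$ is an independent copy of $g$. Applying (4) to each coordinate gives $\mathbb E\|\psi\|_2^2\le2$. The coefficient vector of $\eta_i$ has squared norm at most $(z_i^2+\mu^2)/s_i^2\le1$, so $\mathbb E\eta_i^K\le K^{K/2}$.

Let $\chi(x)=\int(x+y)_+\phi(y)\,dy$, so that $\chi'=\Phi$. Averaging over $g'$ first gives

$$\Psi(t):=\mathbb E\,z^\top(Xu_t)_+=\frac1K\sum_iz_is_i\,\mathbb E\,\chi(K\xi_i+Kt\eta_i).$$

*Step 3: the first derivative.* We have

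$$\Psi'(0)=\sum_{i,j}z_iz_j\,x_i^\top x_j\;\mathbb E[\sin(K\xi_j)\Phi(K\xi_i)].$$

For $i\ne j$, the conditional variance of $\xi_j$ given $\xi_i$ is at least $1/2$. The expectation is then at most $e^{-K^2/4}$ in absolute value, so the off-diagonal terms total at most $n^{1-K/2}$.

The diagonal terms sum to $b_K=\int\sin(Kx)\Phi(Kx)\phi(x)\,dx$. Integration by parts gives

$$Kb_K=\int\cos(y)\phi(y)\phi(y/K)\,dy+\int\cos(Kx)\Phi(Kx)\phi'(x)\,dx .$$

As $K\to\infty$, the first integral tends to $(2\pi e)^{-1/2}>0.24$. The second tends to zero by the Riemann–Lebesgue lemma, since $\Phi(Kx)\phi'(x)$ converges in $L^1$. Thus $\Psi'(0)\ge1/(5K)$ for large $n$.

*Step 4: from the derivative to a value.* Fourier inversion gives $|\chi^{(K)}|=|\phi^{(K-2)}|\le K^{K/2}$. Together with the moment bound on $\eta_i$, this yields $|\Psi^{(K)}|\le\sqrt{2n}\,K^{2K-1}$ everywhere. Let $T$ be the Taylor polynomial of $\Psi$ at zero of degree $K-1$. For $|t|\le1/(6K)$, the inequality $K!\ge(K/e)^K$ gives

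$$|\Psi(t)-T(t)|\le\sqrt{2n}\,(e/6)^K\le1/n.$$

Lagrange interpolation at the nodes $t_j=j/(6K^2)$, $|j|\le K$, gives

$$T'(0)=6K^2\sum_{0<|j|\le K}\frac{(-1)^{j+1}(K!)^2}{j\,(K-j)!\,(K+j)!}\,T(t_j).$$

Each fraction has absolute value at most one. So some $j$ has $|T(t_j)|\ge1/(60K^4)$, and therefore $|\Psi(t_j)|\ge1/(100K^4)$.

*Step 5: sampling.* For this $j$, let $u=u_{t_j}$. Then $(\mathbb E\|u\|_2^2)^{1/2}\le20K\lambda$. Let $\rho$ be the probability that $|z^\top(Xu)_+|>\|u\|_2/\Lambda$. We always have $|z^\top(Xu)_+|\le\sqrt n\|u\|_2$, so the Cauchy–Schwarz inequality gives

$$\frac1{100K^4}\le\frac{20K\lambda}\Lambda+20K\lambda\sqrt{n\rho}.$$

Hence $\rho\ge1/(n\Lambda^2)$. It suffices to choose $j$ uniformly, sample $u_{t_j}$, repeat until the inequality holds, and normalize. ∎

**Lemma 3.** *Given unit vectors $a\in\mathbb R^n$ and $b\in\mathbb R^c$ and a number $\sigma\ge0$, one can find in expected polynomial time a network of cost at most $2(2\Lambda\sigma)^{2/L}$ with output $\sigma\hat ab^\top$, where $\|\hat a-a\|_2\le1/n$.*

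**Proof.** Start from the residual $y_0=a$. Apply Lemma 2 to $y_t/\|y_t\|_2$ to obtain a unit vector $u_t$. Set

$$y_{t+1}=y_t-\alpha_t(Xu_t)_+,\qquad|\alpha_t|=\frac{\|y_t\|_2}{n\Lambda},$$

where $\alpha_t$ has the sign of $y_t^\top(Xu_t)_+$. Since $\|(Xu_t)_+\|_2^2\le n$,

$$\|y_{t+1}\|_2^2\le\Big(1-\frac1{n\Lambda^2}\Big)\|y_t\|_2^2.$$

After $O(n\Lambda^2\log n)$ steps, the residual has norm at most $1/n$. Summing the geometric series gives $\sum_t|\alpha_t|\le2\Lambda$.

Let $W_1$ have columns $\sqrt{|\alpha_t|}\,u_t$, and let $v_t=\operatorname{sign}(\alpha_t)\sqrt{|\alpha_t|}$. Then $\hat a=(XW_1)_+v$ is within $1/n$ of $a$. Take $W_2=[v,-v]$, take $W_l=I_2$ for $2<l<L$, and take $W_L=\sigma[b,-b]^\top$. The product of the norms is at most $2^{(L-1)/2}\cdot2\Lambda\sigma$. ∎

**Lemma 4.** *Given $Z\in\mathbb R^{n\times c}$, one can find in expected polynomial time a network with output exactly $Z$ and cost at most $C(\log n)^2(\sqrt r\|Z\|_F)^{2/L}$.*

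**Proof.** Let $h=\lceil C\log n\rceil$. Let $G=\Pi G_0$, where $G_0\in\mathbb R^{d\times h}$ has independent $N(0,1/h)$ entries, and put $S=XG$. Then $\mathbb E\|G\|_F^2\le r$. By the Johnson–Lindenstrauss lemma, with probability at least $0.99$, every entry of $SS^\top-XX^\top$ is at most $0.1$ in absolute value. The rows $S_i$ then have squared norms in $[0.9,1.1]$, and their cosines satisfy $|\rho_{ij}|\le1/2$ for $i\ne j$.

For $w\sim N(0,I_h)$, let $\mathcal K=\mathbb E(Sw)_+(Sw)_+^\top$. By Cho & Saul (2009),

$$\mathcal K_{ij}=\|S_i\|_2\|S_j\|_2\,\kappa(\rho_{ij}),\qquad\kappa(t)=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}{2\pi}.$$

We bound $\mathcal K$ from below by the usual Hadamard-power argument, as in Bubeck et al. (2020). We have $\kappa(0)>0$, $\kappa'(0)>0$ and $\kappa''(t)=(1-t^2)^{-1/2}/(2\pi)$. So all Taylor coefficients of $\kappa$ are nonnegative, and that of $t^K$ is at least $K^{-5/2}/C$. Every entrywise power of $(\rho_{ij})$ is positive semidefinite. The $K$-th power has off-diagonal entries at most $n^{-2}$, so it is at least $I/2$. Therefore $\mathcal K\succeq K^{-5/2}I/C$.

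Let $\Omega\in\mathbb R^{h\times n^3}$ have independent $N(0,n^{-3})$ entries, and put $H=(S\Omega)_+$. Then $\mathbb E\|\Omega\|_F^2=h$ and $\mathbb E\|HH^\top-\mathcal K\|_F^2\le C/n$. By Markov's inequality, with probability at least $1/2$ overall,

$$\|G\|_F^2\le10r,\qquad\|\Omega\|_F^2\le10h,\qquad HH^\top\succeq K^{-5/2}I/C.$$

Resample until these inequalities hold. Take $W_l=I_{2h}$ for $1<l<L-1$, and

$$W_1=[G,-G],\qquad W_{L-1}=\begin{bmatrix}\Omega\\-\Omega\end{bmatrix},\qquad W_L=H^\top(HH^\top)^{-1}Z.$$

The output is $Z$. The product of the norms is at most $C\sqrt r\,(2h)^{(L-2)/2}K^{5/4}\|Z\|_F$. ∎

We now prove Theorem 1. Apply Steps 2–4 of Algorithm 1 to any matrix $Z=\sum_i\sigma_ia_ib_i^\top$. By Lemma 3 and Hölder's inequality, Step 2 costs at most $2k^{1-2/L}(2\Lambda\|Z\|_*)^{2/L}$. Its remainder $Z'$ satisfies

$$\|Z'\|_F\le\|Z\|_*/n+\Big(\sum_{i>k}\sigma_i^2\Big)^{1/2}.$$

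If $k=c$, the last sum is empty. Otherwise $r\le k^{L-1}$, and the sum is at most $\sigma_k\|Z\|_*\le\|Z\|_*^2/k$. In both cases $\sqrt r\|Z'\|_F\le2k^{L/2-1}\|Z\|_*$. By Lemmas 4 and 1(b), and since $L\ge3$, the final network outputs $Z$ with

$$\text{cost}\le C\lambda^{2/L}(\log n)^4\,k^{1-2/L}\|Z\|_*^{2/L}. \tag{5}$$

Take $Z=Z_\tau$ and use $\|X\|\le\lambda\sqrt{n/r}$. The objective of the returned network is at most

$$C\lambda^{4/L}(\log n)^4\,\Gamma\,\big(F(\tau)+J(\tau)\big).$$

Next we show that $p^*\ge\min\{F(\tau),J(\tau)\}$. Consider any network output $Z$. If $\|Z\|_*\ge\|Z_\tau\|_*$, then its penalty is at least $J(\tau)$ by Lemma 1. Otherwise its loss is at least $F(\tau)$, because $Z_\tau$ minimizes $\frac12\|Z-Y\|_F^2+\tau\|Z\|_*$ (Cai et al., 2010). The choice of $\tau$ therefore gives $F(\tau)+J(\tau)\le3p^*$.

It remains to bound the running time. On $(0,\|Y\|)$, the ratio $F/J$ increases continuously from $0$ to $\infty$. Let it equal one at $\tau_0$. It stays in $[1/2,2]$ within distance $\frac1{10}\min\{\tau_0,\|Z_{\tau_0}\|_*/n\}$ of $\tau_0$. One of $\tau_0$ and $\|Z_{\tau_0}\|_*$ is at least $\|Y\|/2$, and the equation $F=J$ then bounds the other below by $2^{-\mathrm{poly}}$. Hence bisection takes polynomially many steps. Stopping the algorithm at ten times the bound on its expected running time gives success probability at least $0.9$. ∎

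### A.2 Proof of Theorem 2

By scaling, assume $\|X\|=1$. We approximate each network by one that receives a small correction at every layer. Given matrices $A=(A_1,\dots,A_{L-1})$, each with $n$ rows, consider the recursion

$$\tilde P_2=A_1V_2,\qquad\tilde P_{l+1}=(\tilde P_l)_+W_{l+1}+A_lV_{l+1}\quad(2\le l<L). \tag{6}$$

Let $\mathcal P_l(A)$ be the set of all resulting $\tilde P_l$, as the $W$'s and $V$'s range over matrices of any compatible sizes with Frobenius norm at most one. We use the standard fact that, for $\epsilon\le1$, the unit ball of a $D$-dimensional Euclidean space has an $\epsilon$-net of size at most $(3/\epsilon)^D$.

**Lemma 5.** *For all integers $m,s\ge0$, there is a finite family $\mathcal A$ of tuples $A$, with $\|A_l\|_F\le2^L$ and*

$$\log|\mathcal A|\le rm\log(3\sqrt{m+1})+Lns\log(3\sqrt{s+1}),$$

*such that the following holds. Every network with all $\|W_l\|_F\le1$ has output within Frobenius distance $e_L$ of some member of $\bigcup_{A\in\mathcal A}\mathcal P_L(A)$, where*

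$$e_l=\frac3{\sqrt{m+1}}\Big(\frac2{\sqrt{s+1}}\Big)^{l-2}.$$

**Proof.** We arrange $\|P_l-\tilde P_l\|_F\le e_l$ by induction on $l$.

For the base case, write $P_2=\sum_j(Xu_j)_+v_j^\top$, where $\sum_j\|u_j\|_2\|v_j\|_2\le1$. Thus $P_2$ is a convex combination of matrices $(Xu)_+v^\top$, with $u$ in the unit ball of the row space and $\|v\|_2\le1$. Each such matrix has Frobenius norm at most one.

If $m=0$, take $\tilde P_2=0$. Otherwise, Maurey's sampling argument gives an average of $m$ such matrices within $m^{-1/2}$ of $P_2$. Replace each of its vectors $u_t$ by the nearest point $\tilde u_t$ of a fixed $(m+1)^{-1/2}$-net. The total error is at most $m^{-1/2}+(m+1)^{-1/2}\le e_2$. The result equals $A_1V_2$, where $A_1$ has columns $(X\tilde u_t)_+/\sqrt m$ and $V_2$ has rows $v_t^\top/\sqrt m$. Both have Frobenius norm at most one. There are at most $(3\sqrt{m+1})^{rm}$ choices of $A_1$.

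For the inductive step, let $E=(P_l)_+-(\tilde P_l)_+$, so that $\|E\|_F\le e_l$. Let $O$ consist of the top $s$ left singular vectors of $W_{l+1}$, padded with zero columns if necessary. Set $V_{l+1}=O^\top W_{l+1}$. Then

$$\|V_{l+1}\|_F\le1,\qquad\|W_{l+1}-OV_{l+1}\|\le(s+1)^{-1/2}.$$

The matrix $EO$ lies in the ball of radius $e_l\le2^L$ in $\mathbb R^{n\times s}$. Let $A_l$ be its nearest point in a fixed $e_l(s+1)^{-1/2}$-net of that ball. There are at most $(3\sqrt{s+1})^{ns}$ choices of $A_l$. Now

$$P_{l+1}-\tilde P_{l+1}=E(W_{l+1}-OV_{l+1})+(EO-A_l)V_{l+1},$$

which has Frobenius norm at most $2e_l(s+1)^{-1/2}=e_{l+1}$. None of the nets depends on the network or on its widths. ∎

**Lemma 6.** *Fix $A$ with $\|A_l\|_F\le2^L$ for all $l$. If $G\in\mathbb R^{n\times c}$ has independent standard normal entries, then*

$$\mathbb E\sup\{\langle G,P\rangle:\ P\in\mathcal P_L(A)\cap\mathbb R^{n\times c}\}\le C_L\sqrt c .$$

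**Proof.** We remove one layer at a time, as in Neyshabur et al. (2015). Let $T_l\subset\mathbb R^n$ consist of the one-column members of $\mathcal P_l(A)$. It contains zero.

Every $P\in\mathcal P_l(A)$ has columns $\alpha_jt_j$, with $t_j\in T_l$, $\alpha_j\ge0$ and $\sum_j\alpha_j^2\le2$. Indeed, take $\alpha_j$ to be the larger of the norms of the $j$-th columns of $W_l$ and $V_l$, using only $V_2$ when $l=2$.

For $g\sim N(0,I_n)$, put

$$\rho_l=\sup_{t\in T_l}\|t\|_2,\qquad\omega_l=\mathbb E\sup_{t\in T_l}g^\top t .$$

Then $\rho_2,\omega_2\le2^L$ and $\rho_{l+1}\le\sqrt2\rho_l+2^L$. An element $(P)_+w+A_lv$ of $T_{l+1}$ satisfies

$$g^\top\big((P)_+w+A_lv\big)\le\sqrt2\sup_{t\in T_l}|g^\top(t)_+|+\|A_l^\top g\|_2 .$$

By symmetry of $g$ and since $0\in T_l$, we have $\mathbb E\sup|g^\top(t)_+|\le2\,\mathbb E\sup g^\top(t)_+$. The ReLU is $1$-Lipschitz, so the Sudakov–Fernique inequality bounds this by $2\omega_l$. Thus $\omega_{l+1}\le2\sqrt2\,\omega_l+2^L$, and so $\rho_L,\omega_L\le C_L$.

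Let $M(g)=\sup_{t\in T_L}g^\top t\ge0$. This function is $\rho_L$-Lipschitz, so the Gaussian Poincaré inequality gives $\mathbb EM^2\le\omega_L^2+\rho_L^2$. If $g_1,\dots,g_c$ are the columns of $G$, then

$$\langle G,P\rangle\le\sqrt2\Big(\sum_{j=1}^cM(g_j)^2\Big)^{1/2}.$$

Jensen's inequality completes the proof. ∎

We now prove Theorem 2. Write $Y=\Phi(G)$ entrywise. For a standard normal $g$, we have $\mathbb E[g\Phi(g)]=1/(2\sqrt\pi)>0.28$. By Chebyshev's inequality, with probability $1-O(1/(nc))$,

$$\langle G,Y\rangle\ge0.27\,nc,\qquad\|G\|_F\le1.1\sqrt{nc}. \tag{7}$$

Apply Lemma 5 with

$$\eta=\frac1{1000(L+1)},\qquad m=\Big\lfloor\frac{\eta nc}{r\ell}\Big\rfloor,\qquad s=\Big\lfloor\frac{\eta c}\ell\Big\rfloor .$$

Both logarithms in that lemma are at most $\ell$, so $\log|\mathcal A|\le nc/1000$. Also,

$$e_L\le C_L\sqrt{r/n}\,(\ell/c)^{(L-1)/2}.$$

Let $N$ be the right side of (3). Choose $\delta_L$ small enough that $Ne_L\le\sqrt{nc}/20$, and that $N$ times the bound in Lemma 6 is at most $0.05\,nc$. For $A\in\mathcal A$, define

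$$S_A(G)=\sup\big\{\langle G,NP\rangle:\ P\in\mathcal P_L(A)\cap\mathbb R^{n\times c},\ \|NP\|_F\le2\sqrt{nc}\big\}.$$

This function has mean at most $0.05\,nc$ and is $2\sqrt{nc}$-Lipschitz. Gaussian concentration gives $\Pr[S_A>0.15\,nc]\le e^{-nc/800}$. By a union bound, with probability at least $1-e^{-nc/4000}$,

$$S_A(G)\le0.15\,nc\quad\text{for all }A\in\mathcal A. \tag{8}$$

Assume (7) and (8). Suppose that some network has $\prod_l\|W_l\|_F\le N$ and output within $\sqrt{nc}/20$ of $Y$. Its output is $N$ times that of a network whose layers all have norm at most one. Lemma 5 then gives $A\in\mathcal A$ and $P\in\mathcal P_L(A)$ with $\|NP-Y\|_F\le\sqrt{nc}/10$. Hence $\|NP\|_F\le2\sqrt{nc}$, and (7) gives

$$\langle G,NP\rangle\ge0.27\,nc-0.11\,nc=0.16\,nc .$$

This contradicts (8). ∎

### A.3 Proof of Corollary 2.1

If $\|X\|\le\lambda\sqrt{n/r}$, then Theorem 2 says that, with probability $1-o(1)$, every network with output within $\sqrt{nc}/20$ of $Y$ has

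$$\text{cost}\ge\frac{\delta_L}{\lambda^{2/L}\log(nc)}\,\min\{c\,n^{1/L},\,(ncr)^{1/L}\}. \tag{9}$$

For the upper bounds in (a), note that $\|Y\|_F\le\sqrt{nc}$ and $\|Y\|_*\le c\sqrt n$. Inequality (5) gives $R(Y)=\tilde O(c\,n^{1/L})$, and Lemma 4 gives $R(Y)=\tilde O((ncr)^{1/L})$.

For (b), let $k=\min\{c,\lfloor r^{1/(L-1)}\rfloor\}$. Let $Z$ have $k$ random columns and $c-k$ zero columns. Deleting outputs does not increase the cost, so (9) gives $R(Z)=\tilde\Omega(k\,n^{1/L})$ with positive probability.

By its SVD, $Z$ is a convex combination of rank-one matrices of norm $\|Z\|_*\le k\sqrt n$. Each of them has $R=\tilde O(k^{2/L}n^{1/L})$, by Lemma 3 followed by Lemma 4 on the residual. Since $\underline R\le R$ has convex sublevel sets, $\underline R(Z)$ obeys the same upper bound. ∎

### A.4 Proof of Theorem 3

We use the classical hardness of learning with errors (LWE), a problem introduced by Regev (2009). The following statement combines the worst-case reduction of Peikert (2009) with the search-to-decision reduction of Micciancio & Peikert (2012). See also Brakerski et al. (2013, Section 2).

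**Theorem (hardness of LWE).** *Let $q=2^\nu$, and let $\alpha=\nu^{-t}$ for a constant $t\ge1$. For a uniform secret $s\in\mathbb Z_q^\nu$, an LWE sample is $(a,\ a^\top s/q+e\bmod1)$, where $a\in\mathbb Z_q^\nu$ is uniform and $e\sim N(0,\alpha^2)$. Suppose that a randomized polynomial-time algorithm distinguishes polynomially many such samples from uniform samples in $\mathbb Z_q^\nu\times[0,1)$, with inverse-polynomial advantage for all large $\nu$. Then $\mathrm{GapSVP}_\gamma$ has a randomized polynomial-time algorithm for some polynomial $\gamma$.*

**Parameters.** Set $b=\nu^2$ and $n=\nu^D$, where the constant integer $D$ is large enough that $b\le n^\delta$ and $b^2\le n^{\varepsilon/2}$. Put

$$\alpha=n^{-2},\qquad k=\min\{c,\lfloor r^{1/(L-1)}\rfloor\}.$$

Let $A\in\mathbb Z_q^{n\times\nu}$ be uniform. We will distinguish two distributions of $(A,T)$, where $T\in[0,1)^{n\times k}$.

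- *Planted:* $T=AS/q+E\bmod1$, where $S\in\mathbb Z_q^{\nu\times k}$ is uniform and $E$ has independent $N(0,\alpha^2)$ entries.
- *Null:* $T$ is uniform and independent of $A$.

Advantage $1/2$ for this task gives advantage $1/(2k)$ against LWE by a hybrid argument. One places the challenge in a random column, generates the earlier columns from fresh secrets, and makes the later columns uniform.

**The instance.** Let $B\in\{0,1\}^{n\times b}$ list the binary digits of each row of $A$. Put $M=2B-\mathbf 1$, where $\mathbf 1$ is the all-ones matrix.

In model (i), let the first $b$ columns of $X$ be $M/\sqrt d$, and fill the others with fresh random signs divided by $\sqrt d$. Then $X$ is exactly uniform in both the planted and the null case. In model (ii), take $X=[I_n,0]$.

Let $\Delta(x)=2\operatorname{dist}(x,\mathbb Z)$. This function is $1$-periodic and $2$-Lipschitz, and it preserves the uniform distribution on $[0,1]$. The first $k$ columns of $Y$ are $\Delta(T)$, rounded to the nearest multiples of $1/n$. The other columns are zero.

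**The planted case.** We first find a small matrix $Q$ with $XQ=M$. In model (ii), take $Q=X^\top M$, so that $\|Q\|_F^2=br$. In model (i), let $Q$ be the first $b$ columns of $\sqrt d\,\Pi$. The columns of $X$ are exchangeable, so $\mathbb E\,\Pi_{jj}\le r/d$ and $\mathbb E\|Q\|_F^2\le br$. In either model, $\|Q\|_F^2\le100\,br$ with probability at least $0.99$.

Take $W_1=[Q,-Q]$, and take $W_l=I_{2b}$ for $1<l<L-1$. The input to layer $L-1$ is then $[B,\mathbf 1-B]$. Its columns $1$ and $b+1$ sum to the all-ones vector.

For $j\le k$, let $w_j\in[0,1)^b$ list the fractional parts of $2^tS_{ij}/q$, for $1\le i\le\nu$ and $0\le t<\nu$, in the same order as the digits in $B$. Then $Bw_j$ agrees modulo one with the $j$-th column of $AS/q$, and its entries lie in $[0,b]$. On that interval,

$$\Delta(x)=2(x)_++4\sum_{t=1}^{2b-1}(-1)^t\,(x-t/2)_+ .$$

So $2b$ neurons in layer $L-1$ compute $\Delta(Bw_j)$. Each has incoming norm at most $\sqrt b+\sqrt2\,b\le3b$ and outgoing weight at most $4$ in absolute value. Over all $k$ outputs, this gives $\|W_{L-1}\|_F\|W_L\|_F\le24\,b^2k$. Therefore

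$$\prod_l\|W_l\|_F\le C_L\,b^{L/2+1}\sqrt r\,k .$$

With probability $1-o(1)$, all $|E_{ij}|\le1/n$. Each of the first $k$ outputs is then within $3/n$ of its label, so the loss is at most $9k/(2n)\le5$. By Lemma 1(a), with probability at least $0.99-o(1)$,

$$p^*\le p_{\rm planted}:=C_L\,b^2\,(rk^2)^{1/L}.$$

**The null case.** Now $\Delta(T)$ has independent uniform entries and is independent of $X$. With probability $1-o(1)$, we have $\|X\|\le C\sqrt{n/r}$, and (9) holds for $\Delta(T)$ with $k$ in place of $c$. Since $k^{L-1}\le r$, the minimum in (9) equals $k\,n^{1/L}$.

Take any network and delete its last $c-k$ outputs. This does not increase the objective. If its error is larger than $\sqrt{nk}/25$, then its loss is at least $nk/1250$. Otherwise its output is within $\sqrt{nk}/20$ of $\Delta(T)$, and (9) applies. Hence, with probability $1-o(1)$,

$$p^*\ge p_{\rm null}:=\delta_L\,k\,n^{1/L}/\log n .$$

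**Distinguishing the two cases.** Since $k\ge\frac12\min\{c,r^{1/(L-1)}\}$, for large $n$ we have

$$\frac{p_{\rm null}}{p_{\rm planted}}\ge\frac{\delta_L\,\Gamma}{b^2\log n}>2n^{-\varepsilon}\Gamma .$$

Run the assumed algorithm on $(X,Y)$. Compare its answer with a rational threshold strictly between $p_{\rm null}/2$ and $p_{\rm null}$. In each case the decision is correct with probability at least $0.81-0.01-o(1)>3/4$. The advantage thus exceeds $1/2$, and the hardness theorem for LWE completes the proof. ∎
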